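# Which neurons are maximum entropy neurons? A converse for the gamma and generalized inverse Gaussian likelihoods

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Levy, Berger and Sungkar infer a neuron's interpulse-interval likelihood from finitely many expectation constraints and then exhibit neurons that realize it. We ask the converse question: which neurons have a likelihood that comes from any finite constraint set?

For Poisson input and an arbitrary causal firing rule, the sufficient statistic of such a likelihood reduces to one real function and finitely many integer-valued ones. Suppose also that the interval has a positive continuous density and that a fixed number of near-simultaneous inputs is needed, and suffices, for an early pulse. Then the likelihood is that of a perfect counter followed by an invertible delay.

We also treat one-dimensional diffusion neurons that have smooth coefficients, fire with probability one, and have the maximum entropy property from every reset voltage. Without leak, these are exactly the known generalized inverse Gaussian diffusions. With leak, and with coefficients smooth up to threshold, exactly two families exist up to a change of voltage coordinate: the integrator with a constant current, and the balanced Ornstein-Uhlenbeck neuron whose threshold is its resting voltage. Leak combined with a singular threshold is left open.

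## I. INTRODUCTION

Levy, Berger and Sungkar [1] apply Jaynes' maximum entropy method [2] to a neuron that encodes an input rate λ in an interpulse interval (IPI). Their constraint set *M1* yields a gamma likelihood, and *M2* and *M3* yield generalized inverse Gaussian (GIG) likelihoods. Two neurons supply existence proofs. *Neuron-1* counts Poisson events up to an integer threshold, and *Neuron-2* is the drifted Brownian motion of [3]. In their Remark D they suggest that voltage-dependent synaptic amplitudes produce the other GIG laws, and they state that a passive leak is incompatible with finitely many constraints.

The method itself allows any number of constraint functions, of almost any form. One might therefore expect a large supply of maximum entropy neurons, with richer biophysics matched by richer constraint sets. Under the assumptions below, the supply is very small, and the gamma and GIG forms are forced even when the constraints are left unspecified.

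The closest earlier result is that of Barndorff-Nielsen, Blæsild and Halgreen [4], who realize each GIG law of nonpositive index as a first hitting-time (FHT) of a diffusion. Theorem 2 is a converse to their construction, and we have not found it among the characterizations of the GIG family (see the survey [5]).

Other work describes the general form of a diffusion FHT law [6,7], or seeks dynamics that produce a prescribed law [8-11]. Here no law is prescribed, and the hypothesis concerns only how the law varies with the input. The theory of efficient stopping times [12] concerns an observer of the stopped input process, whereas a neuron's recipient sees the stopping time alone. REMARKS A credits the techniques that we borrow.

## II. ASSUMPTIONS, NOTATION, AND SUMMARY OF RESULTS

The rate λ ranges over an open interval $\mathcal I\subset(0,\infty)$, which may be arbitrarily short. Time is scaled so that $1\in\mathcal I$. For $\lambda\in\mathcal I$ the IPI $T$ satisfies $0<T<\infty$ almost surely. Its law is $P_\lambda$, and its density, when there is one, is $p(t|\lambda)$.

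*A0*. A neuron is a *maximum entropy (ME) neuron* if

$$P_\lambda(dt)=\exp\Big(-\alpha_0(\lambda)-\sum_{h=1}^n\alpha_h(\lambda)g_h(t)\Big)\rho(dt),\qquad\lambda\in\mathcal I,\tag{1}$$

for some σ-finite measure ρ, finitely many real measurable functions $g_h$, and arbitrary real multipliers $\alpha_h(\lambda)$. This includes all three constraint types of [1].

*Corollary to A0*. If an ME neuron has positive continuous densities on $(0,\infty)$, then the functions $\log p(\cdot|\lambda)$ span a finite-dimensional space. Since row rank equals column rank, so do the functions $\log p(t|\cdot)$.

*A1*. A *Poisson neuron* receives a Poisson process $N_t$ of rate λ. It also has independent internal randomness whose law does not depend on λ. Whether $T\le t$ is determined by this randomness and the events in $[0,t]$. Random weights, inhibition, dendrites and active channels are all allowed.

The probabilities $R_k(t):=P(T\le t\mid N_t=k)$ do not depend on λ. The neuron has *event threshold* $\theta\ge1$ if $R_k(t)=0$ for $k<\theta$ and all small $t$, while $\liminf_{t\downarrow0}R_\theta(t)>0$.

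*A2*. A *diffusion neuron* has a voltage that obeys

$$dV=(\lambda\mu(V)+f(V))\,dt+\sqrt\lambda\,\sigma(V)\,dW$$

until it reaches a threshold Θ. As in *Neuron-2*, the synaptic drift and variance are both proportional to λ. We call any intrinsic current $f$ a *leak*. The coefficients are $C^\infty$ below threshold, $\sigma>0$, and $X:=\int_V^\Theta dv/\sigma(v)$ is finite. In this coordinate, after changing the sign of $W$,

$$dX=(\lambda b(X)+c(X))\,dt+\sqrt\lambda\,dW,\qquad X_0=x\in(0,x_{\max}),\tag{2}$$

where $b=\sigma'/2-\mu/\sigma$, $c=-f/\sigma$ and $x_{\max}\le\infty$. For every *reset* $x$ and every $\lambda\in\mathcal I$, we assume that $X$ almost surely leaves $(0,x_{\max})$ in finite time and does so at 0. The threshold is *regular* if $b$ and $c$ are $C^\infty$ on $[0,x_{\max})$.

Summary of the main results:

(*a*) An ME Poisson neuron with positive continuous densities has a single effective constraint. If it also has an event threshold, its likelihood is that of *Neuron-1* followed by an invertible delay.

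(*b*) The leak-free diffusion neurons that are ME from every reset are exactly the GIG diffusions of [4].

(*c*) Among leaky diffusion neurons with a regular threshold, exactly two families are ME from every reset.

(*d*) Under both hypotheses in (*a*), and for costs that increase with the IPI, no ME Poisson neuron exceeds the bits/J of *Neuron-1* with the same threshold.

## III. POISSON INPUT: THE CONSTRAINT SET COLLAPSES

*Theorem 1*. Let a Poisson neuron be ME.

(i) There are a real function $g$ and finitely many integer-valued functions $n_j$, each almost everywhere an affine combination of the $g_h$, such that

$$\log\frac{dP_\lambda}{dP_1}(t)=-(\lambda-1)g(t)+\sum_j\eta_j(\lambda)\,n_j(t),\qquad\lambda\in\mathcal I.\tag{3}$$

(ii) If the IPI has positive continuous densities on $(0,\infty)$, then $g$ can be chosen so that

$$\frac{dP_\lambda}{dP_1}(t)=C(\lambda)e^{-(\lambda-1)g(t)},\qquad 0\le g(t)\le t.\tag{4}$$

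Here $C$ is entire, and (4) holds on $(0,\infty)$ for every $\lambda>0$.

(iii) If, in addition, the neuron has event threshold θ, then $C(\lambda)=\lambda^\theta$, and $g(T)$ has the gamma law with shape θ and rate λ.

*Proof*: Let $G_t(\lambda):=E_1[\lambda^{N_T}\mid T=t]$ and $L_t(\lambda):=e^{(1-\lambda)t}G_t(\lambda)$. The likelihood ratio of the stopped Poisson process is $\lambda^{N_T}e^{(1-\lambda)T}$. Hence $P_\lambda(dt)=L_t(\lambda)P_1(dt)$ on $(0,\infty)$ for every $\lambda>0$.

These measures have mass at most one, so $\sum_{k\ge1}k^{-2}L_t(k)<\infty$ for almost every $t$. The Taylor coefficients of $G_t$ are nonnegative. For such $t$, therefore, $G_t$ is entire and

$$|G_t(z)|\le K_t(1+|z|)^2e^{t|z|}.\tag{5}$$

(i) Restrict $t$ to a set of full measure on which (5) holds and on which $L_t(\lambda)$ equals the ratio given by (1) at every rational $\lambda\in\mathcal I$. The continuous functions $l_t:=\log L_t$ on $\mathcal I$ then span a finite-dimensional real space $\mathcal V$. Evaluations at rationals span its dual. Thus any linear functional on $\mathcal V$, evaluated at $l_t$, is an affine combination of the $g_h(t)$.

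For $l\in\mathcal V$, the derivative $l'$ extends meromorphically to the plane. Its residue at a point $z$ is a real linear functional on $\mathcal V$. The value of this functional at $l_t$ is the integer $n_z(t)$, the order of the zero of $G_t$ at $z$.

We claim that if all residues of $l'$ vanish, then $l$ is a multiple of $\lambda-1$. In a basis $l_{t_1},\dots,l_{t_r}$ the vanishing conditions have integer coefficients, so their solution space is spanned by integer vectors $(k_i)$. For such a vector, $\prod_iL_{t_i}^{k_i}$ is a quotient of two entire functions of order at most one with the same zeros and multiplicities. By Hadamard's factorization theorem [13], such a quotient is the exponential of an affine function. It equals one at $\lambda=1$, which proves the claim.

Now choose residue functionals that form a basis of the span of all residue functionals. Let $n_j(t)$ be their values at $l_t$, and choose $\eta_j\in\mathcal V$ dual to them. Applying the claim to $l_t-\sum_jn_j(t)\eta_j$ gives (3).

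(ii) Each $n_z(t)$ is almost everywhere a finite linear combination of the continuous functions $\log[p(t|\lambda)/p(t|1)]$. A continuous function that is integer-valued on a dense subset of $(0,\infty)$ is constant. Hence the $n_j$ are almost everywhere constant, and almost all $G_t$ have the same zeros and multiplicities. Put

$$g(t):=t-\limsup_{\lambda\to+\infty}\lambda^{-1}\log G_t(\lambda).$$

Since $G_t(\lambda)\ge1$ for $\lambda\ge1$, the bound (5) gives $0\le g(t)\le t$. By Hadamard's theorem, $C(\lambda):=L_t(\lambda)e^{(\lambda-1)g(t)}$ does not depend on $t$. This is (4).

(iii) By (4), $C(\lambda)=\lim_{t\downarrow0}P_\lambda(T\le t)/P_1(T\le t)$. On the other hand,

$$P_\lambda(T\le t)=\sum_{k\ge0}e^{-\lambda t}\frac{(\lambda t)^k}{k!}R_k(t),\tag{6}$$

and the term $k=\theta$ dominates as $t\downarrow0$. So $C(\lambda)=\lambda^\theta$. Integrating (4) gives $E_1e^{-(\lambda-1)g(T)}=\lambda^{-\theta}$ on $\mathcal I$. This identifies the gamma law under $P_1$, and (4) then identifies it under $P_\lambda$. ∎

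*Corollary 1 (the delay line)*. A neuron satisfying the hypotheses of (iii) has the same likelihood as the following one. Wait for the θ-th input, at time $Y$. Then fire at a time $T\ge Y$, drawn from a λ-independent law given $Y$, for which $g(T)=Y$. Conversely, every such neuron is ME.

*Proof*: By (4), the conditional law of $T$ given $g(T)=y$ does not depend on λ. It is carried by $\{t:g(t)=y\}\subset[y,\infty)$, so it can serve as the delay. Conversely, such a neuron has likelihood ratio $\lambda^\theta e^{-(\lambda-1)g(t)}$. ∎

*Corollary 2 (M2 and M3)*. No Poisson neuron has a GIG likelihood in which the multiplier of $1/t$ depends on λ. In particular, none has exactly the likelihood (3b) or (5) of [1] with a nonzero $1/(\lambda t)$ term.

*Proof*: By (4), $g$ is an affine combination of $t$, $\log t$ and $1/t$. Letting $t\downarrow0$ in $0\le g(t)\le t$ shows that $g$ is a multiple of $t$. ∎

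The next result says that these neurons cannot forget: θ inputs scattered over a very long window must still be able to fire them.

*Corollary 3 (no forgetting)*. Under the hypotheses of (iii), if $P_1(T>t)\le Ke^{-\kappa t}$ for some $\kappa>0$, then $\liminf_{t\to\infty}R_\theta(t)\ge\kappa^\theta$.

*Proof*: Let $Q(dt):=e^{g(t)}P_1(dt)$. Comparing (4) and (6) as $\lambda\downarrow0$ gives $Q(0,t]=t^\theta R_\theta(t)/\theta!$. By (iii), $Q\{g\le y\}=y^\theta/\theta!$. Therefore

$$\frac{(\kappa t)^\theta}{\theta!}\le Q(0,t]+e^{\kappa t}P_1(T>t)\le\frac{t^\theta R_\theta(t)}{\theta!}+K.\qquad∎$$

*Example 1*: Consider Stein's neuron [14] with a general leak. The voltage starts at rest, $V=0$, and jumps by $\mu_w>0$ at each event. The neuron fires when $V>\Theta$, where $\Theta>\mu_w$. Between events $\dot V=f(V)$, with $f$ Lipschitz, $f(0)=0$, and $f<0$ on $(0,\Theta]$.

The event threshold is $\theta=\lfloor\Theta/\mu_w\rfloor+1\ge2$. A sufficiently tight burst of θ events fires the neuron from any state, so $T$ has an exponential tail. The density is positive and continuous, because $T$ is an exponential waiting time plus an independent atomless time whose support contains 0. Widely separated events never fire the neuron, so $R_\theta(t)\to0$ as $t\to\infty$. By Corollary 3, this neuron is not ME for any such $f$, however weak.

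## IV. DIFFUSION NEURONS WITHOUT LEAK: THE GIG IS FORCED

TABLE 1  Notation for diffusion neurons

| Symbol | Meaning |
|---|---|
| $s,\ \epsilon$ | $s:=\lambda t$ and $\epsilon:=1/\lambda$ |
| $b_\epsilon$ | drift on the $s$ scale, $b_\epsilon:=b+\epsilon c$ |
| $\varphi(s,x)$ | density of $S:=\lambda T$, so that $p(t\mid\lambda)=\lambda\varphi(\lambda t,x)$ |
| $q$ | $q:=(b_\epsilon'+b_\epsilon^2)/2$ |
| $u,\ w,\ z$ | $u:=\log\varphi$, $\ w:=b_\epsilon+u_x$, $\ z:=w_s$ |

We use two standard facts about parabolic equations [15]. First, φ, extended by zero to $s\le0$, is a smooth solution of $\varphi_s=\frac12\varphi_{xx}+b_\epsilon\varphi_x$ on $\mathbb R\times(0,x_{\max})$. Second, by the strong maximum principle, $\varphi>0$ for all $s>0$ if arbitrarily short IPIs have positive probability. In that case the backward equation and its derivatives give

$$u_s=\tfrac12(w_x+w^2)-q,\tag{7}$$

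$$w_s=\tfrac12w_{xx}+ww_x-q',\tag{8}$$

$$z_s=(\tfrac12z_x+wz)_x.\tag{9}$$

For any constant $x_0$, substituting $y=x-x_0$ and $w=-y/s+v$ turns (8) into

$$sv_s+(yv)_y=s\big(\tfrac12v_{yy}+vv_y-q'\big).\tag{10}$$

*Theorem 2*. A diffusion neuron with $c\equiv0$ is ME from every reset if and only if $x_{\max}=\infty$ and

$$b(x)=\frac{d}{dx}\log\big(\sqrt x\,K_\nu(\gamma x)\big),\qquad\nu\ge0,\ \gamma>0,\tag{11}$$

or $b(x)=(\frac12-\nu)/x$ with $\nu>0$, which we count as the case $\gamma=0$. Here $K_\nu$ is the modified Bessel function of the second kind. The likelihood is then

$$p(t|\lambda)\propto t^{-\nu-1}\exp\Big(-\frac{\gamma^2\lambda t}{2}-\frac{x^2}{2\lambda t}\Big).\tag{12}$$

The threshold need not be regular, and both the constraints and their number may vary with the reset. The constraint functions that emerge are exactly those of *M2*. The case $\nu=\frac12$ is *Neuron-2*. The main work is in the following lemma, proved in APPENDIX A.

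*Lemma 1*. Suppose that $c\equiv0$ and the neuron is ME from every reset. Then $\varphi>0$ for $s>0$, and every interval of resets contains a subinterval on which

$$w=-\frac{x-x_0}{s}+\frac{\nu+\frac12}{x-x_0}\tag{13}$$

for some real constants $x_0$ and ν.

*Proof of Theorem 2*: The result of [4], in the coordinate (2), is that these diffusions reach 0 with the law (12). That law has the form (1).

For necessity, substitute (13) into (7) and (8). On each interval of Lemma 1 this gives

$$u=D(x)-A(x)/s-(\nu+1)\log s-\Gamma s,$$

with $A=(x-x_0)^2/2$ and Γ constant. These intervals are dense. By continuity, $u$ has this form for all $x$, with smooth coefficients that satisfy $A''=1$, $A'^2=2A$ and $\nu'=\Gamma'=0$. Thus $x_0$, ν and Γ are global constants. Integrability gives $\Gamma=\gamma^2/2\ge0$, with $\nu>0$ if $\gamma=0$.

As $x\downarrow0$, $S$ tends to zero in probability, since it has the law of the time remaining after a path from a fixed larger reset first reaches $x$. If $x_0\ne0$ or $\nu<0$, the densities would instead converge to a probability density. So $x_0=0$ and $\nu\ge0$.

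Normalization gives $e^{-D}=2(\gamma/x)^\nu K_\nu(\gamma x)$, or a multiple of $x^{-2\nu}$ when $\gamma=0$. Then $b=w-u_x=(\nu+\frac12)/x-D'$ is as stated. This drift is smooth at any finite $x_{\max}$, which would therefore be reached with positive probability. Hence $x_{\max}=\infty$. ∎

## V. DIFFUSION NEURONS WITH LEAK

*Theorem 3*. A diffusion neuron with a regular threshold and $c\not\equiv0$ is ME from every reset if and only if $x_{\max}=\infty$ and one of the following holds.

(i) Both $b$ and $c$ are constant, with $\lambda b+c\le0$ on $\mathcal I$. Then

$$p(t|\lambda)=\frac{x}{\sqrt{2\pi\lambda t^3}}\exp\Big(-\frac{(x+(\lambda b+c)t)^2}{2\lambda t}\Big).\tag{14}$$

(ii) $b=0$ and $c(x)=-\gamma x$ with $\gamma>0$. Then, with $\tau(t):=(e^{2\gamma t}-1)/2\gamma$,

$$p(t|\lambda)=\frac{x\,\tau'(t)}{\sqrt{2\pi\lambda\,\tau(t)^3}}\exp\Big(-\frac{x^2}{2\lambda\tau(t)}\Big).\tag{15}$$

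Both formulas are classical. The second follows from the representation $X_t=e^{-\gamma t}(x+B_{\lambda\tau(t)})$, with $B$ a Brownian motion. Both have the form (1), so only necessity needs proof. It rests on three lemmas, the first of which is proved in APPENDIX B.

Put $H_0(s,x):=x(2\pi s^3)^{-1/2}e^{-x^2/2s}$ and $H_{j+1}(s,x):=\int_x^\infty H_j(s,y)\,dy$. Then $H_1/H_0=s/x$, and

$$\frac{H_j}{H_0}=\frac{s^j}{x}\int_0^\infty\frac{\xi^{j-2}}{(j-2)!}\,e^{-x\xi-s\xi^2/2}\,d\xi,\qquad j\ge2.\tag{16}$$

*Lemma 2*. Let the threshold be regular. Define $h_0=1$ and $h_{j+1}'=\frac12h_j''-qh_j$, with $h_{j+1}(0)=0$. As $s\downarrow0$, for fixed $x$ and ε, there is an asymptotic expansion

$$\frac{\varphi(s,x)}{H_0(s,x)}\exp\Big(\int_0^xb_\epsilon\Big)\sim\sum_{j\ge0}h_j\frac{H_j}{H_0}\sim\exp\Big(\sum_{k\ge1}a_k(x,\epsilon)s^k\Big).\tag{17}$$

The $a_k$ are polynomials in ε with coefficients smooth in $x>0$. Adding a constant to $q$ changes only $a_1$. The formal series $v=1/x+\sum_k\partial_xa_k\,s^k$ solves (10) with $y=x$. Finally,

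$$a_1=-\frac1x\int_0^xq,\qquad a_2=-\frac{q(x)-q(0)}{2x^2},\tag{18}$$

$$a_3=\frac{q(x)-q(0)}{2x^4}-\frac{q'(x)-q'(0)}{4x^3}+\frac{\operatorname{Var}_x(q)}{2x^2},\tag{19}$$

where $\operatorname{Var}_x$ is the variance under the uniform law on $[0,x]$.

In particular, $\varphi>0$ for all $s>0$.

*Lemma 3*. If the threshold is regular and the neuron is ME from the reset $x$, then the Laurent polynomials $\lambda^ka_k(x,1/\lambda)$ have degrees bounded above uniformly in $k$.

*Proof*: By the Corollary to A0, the functions $\log p(t|\cdot)$, together with $1$, $1/\lambda$ and $\log\lambda$, span a finite-dimensional space. This space is closed under pointwise limits. Take logarithms in (17), put $s=\lambda t$, and extract the coefficients of $t,t^2,\dots$ in turn. Each $\lambda^ka_k(x,1/\lambda)$ lies in the space. Laurent polynomials of different degrees are linearly independent, so the degrees are bounded. ∎

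*Lemma 4*. If the threshold is regular and the neuron is ME from every reset, then $\partial_xa_k$ is divisible by $\epsilon^k$ for every $k$ and $x$.

*Proof*: The set of resets at which a given bound works in Lemma 3 is closed. By Baire's theorem, every interval contains a subinterval on which

$$v=\frac1x+\sum_k\lambda^k\,\partial_xa_k(x,1/\lambda)\,t^k=\sum_{j\le J}\lambda^jv_j(t,x),$$

where the $v_j$ are formal series in $t$. Take $J$ minimal, and shrink the interval so that $v_J(\cdot,x)\ne0$ throughout. Let $J'$ be the largest index with $\partial_xv_{J'}\not\equiv0$. We have $J'\ge0$, because $v_0=1/x+O(t)$.

Equation (10) becomes

$$tv_t+(xv)_x=\lambda t\big(\tfrac12v_{xx}+vv_x-q'\big).$$

The term $\lambda tvv_x$ has degree $1+J+J'$ in λ. The other terms have degree at most $\max(J,\,1+J')$. Hence $J=0$, which is the assertion on this subinterval. Continuity extends it to all $x$. ∎

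*Proof of Theorem 3*: Write $q=q_0+\epsilon q_1+\epsilon^2q_2$, where

$$q_0=\tfrac12(b'+b^2),\qquad q_1=\tfrac12c'+bc,\qquad q_2=\tfrac12c^2.$$

By Lemma 4, the coefficient of $\epsilon^{k-1}$ in $a_k$ is constant in $x$. For $k=1$, (18) shows that $q_0$ is constant. For $k=2$, it shows that $q_1=A+Bx^2$. For $k=3$, (19) shows that

$$\frac{q_2(x)-q_2(0)}{2x^4}-\frac{q_2'(x)-q_2'(0)}{4x^3}+\frac{2B^2x^2}{45}$$

is constant. Letting $x\downarrow0$ gives $q_2'(0)=0$. The first two terms then equal $-\frac1{4x}\big[(q_2-q_2(0))/x^2\big]'$. Integrating,

$$c^2\text{ is an even polynomial of degree at most }6,\text{ with }x^6\text{ coefficient }4B^2/45.\tag{20}$$

On an interval where $c\ne0$, the function $b=(A+Bx^2-c'/2)/c$ is therefore algebraic. The nonconstant solutions of $b'+b^2=2q_0$ are $1/(x-x_0)$ and functions of tanh, coth or tan type, and the latter are not algebraic. By uniqueness for this equation, three cases remain on $[0,x_{\max})$. In each we solve $c'/2+bc=A+Bx^2$.

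*Case 1: $b$ is a nonzero constant.* Then $c$ is a polynomial of degree at most two plus a multiple of $e^{-2bx}$. By (20) the multiple vanishes and $B=0$. So $c$ is constant.

*Case 2: $b=0$.* Then $c=c_0+2Ax+\frac23Bx^3$. By (20), $4B^2/9=4B^2/45$, so $B=0$. Evenness of $c^2$ gives $c_0A=0$. So $c$ is constant or proportional to $x$.

*Case 3: $b=1/(x-x_0)$.* Regularity gives $x_0\ne0$. Then $c$ is a polynomial of degree at most three, with $x^3$ coefficient $2B/5$, plus a multiple of $(x-x_0)^{-2}$. By (20) the multiple vanishes and $B=0$. Now $c=\frac23A(x-x_0)$, and evenness forces $A=0$. This contradicts $c\not\equiv0$.

As in Theorem 2, $x_{\max}=\infty$. The sign conditions in (i) and (ii) are exactly the conditions for firing with probability one. ∎

For the passive neuron of [1, Remark D], a single reset is enough. The statement made there holds, in the sense of *A0*, with exactly one exception.

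*Corollary 4 (the passive neuron)*. Let μ and σ be constant, and let $f(V)=-\gamma(V-V_{\rm rest})$ with $\gamma>0$. From any one reset, this neuron is ME if and only if $\mu=0$ and $\Theta=V_{\rm rest}$.

*Proof*: Here $b=-\mu/\sigma$ and $c=c_0-\gamma x$, with $c_0=\gamma(\Theta-V_{\rm rest})/\sigma$. Sufficiency is (15). For necessity, note that up to a constant

$$q=-\epsilon\gamma(b+\epsilon c_0)x+\tfrac12\epsilon^2\gamma^2x^2.$$

We compute the part of $\sum a_ks^k$ that is linear in $q$. For $q=x$ it is

$$-\frac{x^2H_1+xH_2}{2H_0},$$

in which, by (16), every power $s^k$ with $k\geq1$ has a nonzero coefficient. For $q=x^2$, using $xH_2+H_3=sH_1$, it is

$$-\frac{2x^3H_1+3x^2H_2+3xH_3}{6H_0}=-\frac{x^2s}{3}-\frac{s^2}{2}.$$

Thus for $k\ge3$ the degree of $\lambda^ka_k(x,1/\lambda)$ is $k-1$ if $b\ne0$, and $k-2$ if $b=0\ne c_0$. Both contradict Lemma 3. ∎

## VI. CONSEQUENCES FOR BITS/J

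Give the rate Λ any prior on $\mathcal I$, and measure bits per pulse by the mutual information $I(\Lambda;T)$. Let the energy per pulse be the expectation of a function of $(\Lambda,T)$ that is nondecreasing in $T$. The constant, synaptic and clocking costs used in [1] are of this kind.

*Corollary 5*. A neuron satisfying the hypotheses of Theorem 1(iii) conveys the same bits per pulse as *Neuron-1* with threshold θ, and uses at least as much energy.

*Proof*: By (4), $g(T)$ is sufficient for λ, so $I(\Lambda;T)=I(\Lambda;g(T))$. The variable $g(T)$ has the likelihood of *Neuron-1*, and $T\ge g(T)$. ∎

The leaky neuron (15) cannot buy accuracy by increasing the distance to threshold. For it, $x^2/(\lambda\tau(T))$ is chi-squared with one degree of freedom. Its bits per pulse therefore depend on neither $x$ nor γ, and its Fisher information about $\log\lambda$ is always $\frac12$.

## VII. SUMMARY AND CONCLUSIONS

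In [1] the constraint sets are chosen on grounds of energy and estimation. Theorems 1 and 2 show that, within the classes considered here, their likelihoods also follow from requiring that some finite constraint set exist. Discrete events give the gamma law, up to a delay. Leak-free diffusion gives the GIG law, and (11) specifies the voltage dependence that the proposal in [1, Remark D] would need. With leak and a regular threshold, only (14) and (15) remain.

These are statements about exact likelihoods. They do not bound how well a maximum entropy law can approximate the likelihood of some other neuron.

## VIII. REMARKS

*A. Sources of the methods*

The use of Hadamard's theorem follows the proofs of the Cramér and Raikov decomposition theorems. The observation that a scale family of exponential form has a log-density that is an exponential polynomial in $\log t$ goes back to Dynkin and Ferguson [16]. It is the starting point of APPENDIX A. The expansion (17) is the usual high-frequency expansion for a Schrödinger equation, inverted term by term. APPENDIX C uses the von Neumann-Wigner construction in its double commutation form [17].

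*B. The hypotheses*

The integer-valued terms in (3) do occur. A neuron that counts $n$ events during $[0,1]$ and fires at a uniform time in $(n+1,n+2)$ has log-likelihood ratio $n\log\lambda-(\lambda-1)$.

Without an event threshold, $C$ need not be a power of λ. A counter that also counts spontaneous events of rate κ has $C(\lambda)=((\lambda+\kappa)/(1+\kappa))^\theta$.

In Theorem 2, "every reset" cannot be weakened to "infinitely many resets". APPENDIX C gives a nonconstant drift, with a regular threshold, whose likelihood is exactly inverse Gaussian from each of the resets $\pi,2\pi,3\pi,\dots$. For other ways in which an FHT law fails to determine a diffusion, see [9,11].

*C. What is not classified*

We have not classified neurons that have both a leak and a singular threshold. Further ME neurons exist in that class. If $b=(\frac12-\nu)/x$ and $c=-\gamma x$, with $\nu,\gamma>0$, then $e^{\gamma t}X_t$ is a Bessel process run on the clock $\lambda\tau(t)$. Hence $x^2/(2\lambda\tau(T))$ has the gamma law with shape ν and rate one.

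## IX. APPENDIX

*A. Proof of Lemma 1*

Since $c\equiv0$, the density φ does not depend on λ. By (1), the laws of $S/\lambda$ for $\lambda\in\mathcal I$ are mutually absolutely continuous. The support of $S$ is thus invariant under dilations and reaches down to zero. So $\varphi>0$ for $s>0$.

*Step 1: a finite expansion.* Put $r=\log s$. By the Corollary to A0, the small translates of $r\mapsto u(e^r,x)$ span a finite-dimensional space. This space contains all derivatives of the function, which therefore solves a linear differential equation with constant coefficients.

The set of $x$ where the minimal order is at most $n$ is closed. By Baire's theorem, any interval contains a subinterval on which the order is bounded, and then a smaller one on which it is constant. There the monic equation has coefficients smooth in $x$, by Cramer's rule. After shrinking again, its characteristic roots have constant multiplicities and are smooth. Differentiating $u$ in $x$ gives a finite sum

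$$w=\sum_as^aP_a(r,x).$$

The exponents $a=a(x)$ are smooth and complex, and each $P_a$ is a polynomial in $r$ with smooth coefficients.

We shrink the interval finitely many more times, so that each coefficient and each difference of exponents that we meet vanishes either identically or nowhere. Equal powers of $s$ can then be compared. Complex numbers are ordered by real part and then by imaginary part. This order respects addition, so the least exponent of a product is the sum of the least exponents.

*Step 2: the exponents are constant.* Otherwise, choose $x_1$ and a real-linear functional ω on $\mathbb C$ such that $\omega(a'(x_1))>0$ for some exponent. Among the exponents maximizing $\omega(a'(x_1))$, take the one with greatest $a(x_1)$. The exponent $2a$ then occurs in (8) only through

$$\tfrac12\partial_x(s^aP_a)^2=s^{2a}P_a\,(a'rP_a+\partial_xP_a).$$

Its leading coefficient in $r$ is nonzero, a contradiction.

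*Step 3: all exponents have real part at most zero.* Otherwise, for fixed $x$ and $s\to\infty$, we have $w=s^\delta r^k(\chi(r)+o(1))$. Here $\delta>0$ and χ is a nonzero real trigonometric sum. The mean of $\chi^2$ over intervals of a sufficiently large fixed length is bounded away from zero. Hence $\int_1^sw^2$ is eventually at least a positive multiple of $s^{2\delta+1}$, while $\int_1^s(w_x-2q)=o(s^{2\delta+1})$. By (7), $u\to+\infty$, which is impossible for a probability density.

*Step 4: the least exponent.* Since $w$ is real, the set of exponents is closed under conjugation. If none is negative, Step 3 gives $w=P_0(r,x)$, and the $s^{-1}$ part of (8) gives $w_s=0$. Then $u$ is affine in $s$ by (7), contradicting $\varphi(0+,x)=0$. So the least exponent $m$ is negative.

By (8), $ww_x$ has least exponent $m-1$. Hence $w_x$ has least exponent $-1$, and

$$mP_m+\partial_rP_m=P_m\,\partial_xP_{-1}.$$

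Comparing degrees in $r$ gives $\partial_xP_{-1}=m$ and $\partial_rP_m=0$. In particular, $m$ is real and $m\le-1$.

*Step 5: $m=-1$.* Suppose $m<-1$. Then $P_m$ is a nonzero constant. For $a>m$, the $s^{m+a}$ part of (8) expresses $P_m\partial_xP_a$ through products and derivatives of the $P_{a'}$ with $a'<a$. The term $q'$ does not enter, because $m+a$ has negative real part. By induction every $P_a$ is a polynomial in $x$.

Thus $w$ and $z$ are polynomials in $x$, of degrees $d,d'\ge1$, with coefficients analytic in $s$. In (9), the term $(wz)_x$ has degree $d+d'-1$, and the other terms have degree at most $d'$. So $d=1$. Differentiating (8) now gives $w_{xs}=w_x^2-q''$. Its $s^{-2}$ part reads $-m=m^2$, a contradiction.

*Step 6: the form of the remaining terms.* We now have $w=-y/s+v$, where $y=x-x_0$, $v=\sum_{a>-1}v_a$ and $v_a=s^aP_a$. Shrink the interval so that $y\ne0$. Using the symmetry $(y,w,q(y))\mapsto(-y,-w,q(-y))$ of (8), we may assume $y>0$.

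Put $\zeta=s/y$. We claim that each $v_a$ is a finite sum of terms

$$y^{-j}\zeta^aF(\log\zeta),\qquad j\ge1\text{ an integer},\quad F\text{ a polynomial}.\tag{A1}$$

The $s^a$ part of the left side of (10) is $\partial_y(yv_a)$, with the derivative taken at fixed ζ. Since $a\ne1$, the $s^a$ part of the right side is

$$\frac s2\Big(\partial_y^2v_{a-1}+\partial_y\sum_{a'+a''=a-1}v_{a'}v_{a''}\Big),$$

with derivatives at fixed $s$. All indices here are less than $a$. By induction, this expression is a sum of terms (A1) with $j\ge2$. The operator on the left multiplies such a term by $1-j\ne0$, and its kernel consists of $y^{-1}$ times functions of ζ. For fixed $y$, $v_a$ is $s^a$ times a polynomial in $\log s$, so its kernel component also has the form (A1). This proves the claim.

*Step 7: only one term survives.* By (A1), $w$ and $z$ are finite sums of powers of $y$, with coefficients polynomial in $\log y$ and analytic in $s$. Let β and β′ be their least powers of $y$. Since $z$ contains $y/s^2$, we have $\beta'\le1$.

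If $\beta<-1$, then $\beta+\beta'<0$, and $(wz)_y$ contains the power $\beta+\beta'-1$. This is less than every power in $z_s$ and $z_{yy}$, contradicting (9). Therefore every nonzero term (A1) has $-j-a\ge-1$. Since $a>-1$, this forces $j=1$ and $a\le0$.

The left side of (10) now vanishes, so $(v_y+v^2)_y=2q'$ does not depend on $s$. If the least exponent $a$ of $v$ were negative, the coefficient of $s^{2a}$ in this identity would be

$$\partial_y\big[y^{-2-2a}F(r-\log y)^2\big],$$

which is nonzero because $a\ne-1$. Hence $v=F(\log\zeta)/y$. If $F$ had degree $k\ge1$, the coefficient of $r^{2k}$ would be a nonzero multiple of $y^{-3}$. So $F$ is constant, which is (13). ∎

*B. Proof of Lemma 2*

Fix $x<x_1<x_2<x_{\max}$. Extend the restriction of $q$ to $[0,x_2]$ to a smooth function of compact support on $[0,\infty)$, and let $M=\sup|q|$. All the $h_j$ and their derivatives are then bounded.

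Let $B$ be a Brownian motion started at $x$, with FHT $S_0$ at zero. Let $\Phi(s,x)$ be the density of the measure

$$E_x\big[e^{-\int_0^{S_0}q(B)};\ S_0\in ds\big].$$

Then $\Phi\le e^{Ms}H_0$.

The Laplace transform of $H_j$ at $k^2/2$ is $k^{-j}e^{-kx}$. Put $\psi_n=e^{-kx}\sum_{j\le n}h_jk^{-j}$. The recursion gives $\psi_n(0)=1$ and

$$\big(\tfrac12\partial_x^2-q-\tfrac12k^2\big)\psi_n=h_{n+1}'\,k^{-n}e^{-kx}.$$

Apply Itô's formula for $k^2/2>M$ and invert the Laplace transform. For almost every $s$,

$$\Phi-\sum_{j\le n}h_jH_j=\int_0^sE_x\Big[e^{-\int_0^\xi q(B)}\,h_{n+1}'(B_\xi)\,H_n(s-\xi,B_\xi);\ \xi<S_0\Big]d\xi.$$

Since $H_n$ is a positive solution of the heat equation, $E_x[H_n(s-\xi,B_\xi);\,\xi<S_0]\le H_n(s,x)$. The remainder is therefore $O(sH_n)=O(s^{n+1}H_0)$.

Let $\Phi^*$ and $\varphi^*$ be the parts of Φ and φ due to paths that do not reach $x_2$. We have $0\le\Phi-\Phi^*\le e^{Ms}H_0(s,2x_2-x)$, so $\Phi^*$ has the same expansion as Φ. This argument applies to any smooth $q$. Adding a constant $K$ to $q$ on $[0,x_2]$ multiplies $\Phi^*$ by $e^{-Ks}$, and so changes only $a_1$. Girsanov's theorem gives $\varphi^*\exp(\int_0^xb_\epsilon)=\Phi^*$.

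It remains to bound $\varphi-\varphi^*$. Decompose a path at its successive returns to $x_1$ after visits to $x_2$. The number of such returns has a geometric tail. By the strong Markov property, $(\varphi-\varphi^*)(\cdot,x)$ is the convolution of a finite measure with $\varphi^*(\cdot,x_1)$. It is thus $O(H_0(s,x_1))$ for small $s$, which is exponentially smaller than $H_0(s,x)$. Continuity of φ removes the null set of exceptional $s$, and (17) follows.

By (16), $H_j/H_0$ is $s^j$ times a function that is smooth up to $s=0$ for $x>0$. Also,

$$\big(\partial_s-\tfrac12\partial_x^2+q\big)\sum_{j\le n}h_jH_j=-h_{n+1}'H_n.$$

The full series therefore solves $\Phi_s=\frac12\Phi_{xx}-q\Phi$ formally. Its logarithmic $x$-derivative is $-x/s+v$, so $v$ solves (10). Polynomial dependence on ε follows from the recursion.

Finally, (16) gives

$$a_1=\frac{h_1}{x},\qquad a_2=\frac{h_2-\frac12h_1^2}{x^2},\qquad a_3=\frac{h_3-h_1h_2+\frac13h_1^3}{x^3}-\frac{h_2}{x^4}.$$

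The recursion gives

$$h_1'=-q,\qquad\big(h_2-\tfrac12h_1^2\big)'=-\tfrac12q',\qquad\big(h_3-h_1h_2+\tfrac13h_1^3\big)'=\tfrac12q^2-\tfrac14q''.$$

Integrating from zero yields (18) and (19). ∎

*C. A neuron that is inverse Gaussian from infinitely many resets*

Put $D(x)=1+\int_0^x\sin^2\xi\,d\xi$. For $k\ge1$ let

$$\psi_k(x)=e^{-kx}\Big[1+\frac{\sin x\,(k\sin x+\cos x)}{(k^2+1)D(x)}\Big].$$

The bracket lies within $1/\sqrt2$ of one. Direct differentiation gives $\psi_k''=(k^2-2(\log D)'')\psi_k$.

Take $c=0$ and $b=\psi_1'/\psi_1$, which is smooth, bounded and nonconstant on $[0,\infty)$. The function $F=\psi_k/\psi_1$ is bounded, equals one at zero, and solves $\frac12F''+bF'=\frac12(k^2-1)F$. Optional stopping gives, for $k>1$,

$$E_x\,e^{-(k^2-1)S/2}=\psi_k(x)/\psi_1(x).$$

Letting $k\downarrow1$ shows that the neuron fires with probability one from every reset. At $x=\pi,2\pi,\dots$ the right side is $e^{-(k-1)x}$. This is the FHT transform of Brownian motion with constant drift $-1$.
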